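# A SHARP LOGARITHMIC BOUND FOR SYMMETRIC GENERALIZED MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set-valued mappings that contain the subdifferential of a 1-Lipschitz convex function on the unit ball of $R^n$ are studied. Their generalized matrices are the mixed derivatives $p''_{xq}$ of the support function. It is proved that for $n\ge3$, if these matrices are symmetric as distributions and the mapping has Lipschitz constant $\Lambda$, the best mean error that can be guaranteed has the exact order $1/\log\Lambda$. The lower bound holds for a maximum of two convex quadratics. The upper bound comes from an explicit formula. Without symmetry the order is $1/\Lambda$, and with symmetry in the plane it lies between two powers of $\Lambda$. Two further examples show that symmetry can make approximation impossible for every $\Lambda$: in the graph sense for a convex function, and in the mean for a nonconvex one.

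*2020 Mathematics Subject Classification:* 49J52, 49J53, 53C60.

*Keywords and phrases:* generalized matrices, support function, Lipschitz set-valued mappings, Clarke subdifferential, Hamel's equations.

## 1. Extensions of the Subdifferential with Symmetric Matrices

In [7], Proudnikov attaches matrices to a Lipschitz function $f$ in two steps. He takes the closed convex hull $D_\alpha f(x)$ of the averages of $\nabla f$ along short curves issuing from $x$. He then differentiates the support function of this set once in $x$ and once in the direction $q$. The resulting matrices are meant to replace the Hessian in Newton's method.

Three properties support this plan. The mapping $D_\alpha f$ is Lipschitz [7, Theorem 1.1]. For convex $f$ it is close to the subdifferential in the mean. For $f\in C^2$, formula (8) of [7] represents its matrices as averages of Hessians, so that they would be symmetric. The paper leaves open the form of the matrices for general $f$, and asks for continuous approximations to them.

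That formula omits the motion of the extremal curve with $x$, and symmetry can fail (Example 5.1). We determine how far the three properties can be combined by *any* construction.

Let $B$ be the open unit ball of $R^n$, $n\ge2$, let $\partial f$ be the Clarke subdifferential, and let $\rho_H$ be the Hausdorff metric. Unless otherwise indicated, a *mapping* $G$ is $\rho_H$-continuous and has nonempty convex compact images in $R^n$. Its support function is
$$p(x,q)=\max_{v\in G(x)}\langle v,q\rangle .$$
We call $G$ an *extension* of $\partial f$ if $\partial f(x)\subset G(x)$ for all $x\in B$. Its *error* is
$$e(G,f)=\int_B\rho_H(G(x),\partial f(x))\,dx .$$
If $f$ is convex, then $\partial f(x)$ is a point almost everywhere, so $e(G,f)\le\int_B\operatorname{diam}G\le2e(G,f)$.

We say that $G$ *has symmetric matrices* if
$$\frac{\partial^2p}{\partial x_i\partial q_j}=\frac{\partial^2p}{\partial x_j\partial q_i},\qquad 1\le i,j\le n, \tag{1}$$
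in the sense of distributions on $\{q\ne0\}$. No pointwise existence of $p''_{xq}$ is assumed. When the support points $p'_q(x,q)$ are Lipschitz in $x$, uniformly in $q$, condition (1) means that $p''_{xq}$ is symmetric almost everywhere.

Define
$$E_n(\Lambda)=\sup_f\,\inf_G\,e(G,f).$$
Here $f$ runs over the convex 1-Lipschitz functions on $R^n$, and $G$ runs over the $\Lambda$-Lipschitz extensions of $\partial f$ with symmetric matrices.

**Theorem 1.1.** *There are constants $c,C>0$, depending only on $n$, such that the following hold for $\Lambda\ge2$.*

*(a) If $n\ge3$, then*
$$\frac{c}{\log\Lambda}\le E_n(\Lambda)\le\frac{C}{\log\Lambda}.$$
*The lower bound holds for the single function that equals $\frac13\max\{x_n+x_1^2,\ x_2^2\}$ on $B$. The upper bound is attained by mappings whose support functions are smooth for $q\neq0$ and satisfy $\|p''_{xq}\|\le\Lambda$.*

*(b) In the plane, $c\Lambda^{-1/2}\le E_2(\Lambda)\le C\Lambda^{-1/9}$.*

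*(c) If condition (1) is dropped, the corresponding quantity lies between $c/\Lambda$ and $C/\Lambda$ for every $n\ge2$.*

Thus, for $n\ge3$, symmetry raises the Lipschitz constant needed for error $\varepsilon$ from $\Theta(1/\varepsilon)$ to $\exp\Theta(1/\varepsilon)$. Part (b) shows that this exponential loss does not occur in the plane. We do not determine the exact planar exponent.

Equations (1) are Hamel's equations [5]. They characterize the Finsler metrics whose geodesics are straight lines, the subject of Hilbert's fourth problem. In the reversible case these metrics are described by the Busemann–Pogorelov integral over hyperplanes, with a density that may change sign when $n\ge3$ [6], [9]. The closest result known to us is qualitative: two such $C^2$ metrics that agree outside a compact set differ by a differential [1, Theorem II]. Theorem 2.1 below measures how strongly such a metric can concentrate near a saddle hypersurface, with no assumption on the sign of its density.

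Symmetric matrices are also obtained in [8] as Hessians of Steklov averages. The gradient of such an average is single-valued, so it cannot contain $\partial f(x)$ at a kink.

Part (a) is proved in Sections 2 and 3, part (c) in Section 3, and part (b) in Section 4. Section 5 gives two obstructions that hold for every $\Lambda$. The errors in Theorem 1.1 are nonincreasing in $\Lambda$, and the constant mapping $\overline B$ is always admissible. It therefore suffices to treat large $\Lambda$.

## 2. Mappings near a Saddle

The width function $W(x,q)=p(x,q)+p(x,-q)$ is a seminorm in $q$. It satisfies (1) whenever $p$ does.

We use the following smoothing. Average $p(Ax+b,Aq)$ against a smooth probability density on the pairs $(A,b)$, concentrated near $(I,0)$. The affine group acts transitively on $\{(x,q):q\ne0\}$, so the average is smooth there, on a slightly smaller domain. It is again a support function. It satisfies (1) if $p$ does, because the substitution replaces a mixed matrix $M$ by $A^TMA$. The averages converge to $p$ locally uniformly. Hence inequalities between integrals of $p$ over relatively compact sets need only be proved for smooth $p$.

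The first lemma is the classical planar Crofton representation [6]. In higher dimensions we apply it to the restrictions of $W$ to planes.

**Lemma 2.1.** *Let $V\subset R^2$ be open and convex. Let $W$ be a seminorm in $q$ that is smooth on $V\times(R^2\setminus\{0\})$ and satisfies (1). Put $u(x)=W(x,e_2)$. Then there is a function $m(a,k)\ge0$ on the lines $z=a+ky$ meeting $V$ such that*
$$u(y,z)=\int_R m(z-ky,k)\,dk. \tag{2}$$
*In particular, let $S,S'\subset V$ be Borel sets such that $|\ell\cap S|\le\theta|\ell\cap S'|$ for every line $\ell$. Then $\int_Su\le\theta\int_{S'}u$.*

**Proof.** Put $L(y,z,k)=W((y,z),(1,k))$. By homogeneity, $W'_{q_2}=L'_k$ and $W'_{q_1}=L-kL'_k$. So (1) reads $L''_{yk}=L'_z-kL''_{zk}$. Differentiating in $k$ gives
$$(\partial_y+k\partial_z)L''_{kk}=0 .$$
Thus $L''_{kk}=2m(z-ky,k)$, and $m\ge0$ by convexity. Since $L'_k\to\pm u$ as $k\to\pm\infty$, we obtain (2). The last assertion follows from Fubini's theorem. □

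For the rest of this section let $n\ge3$. Write $x=(y,z)\in R^{n-1}\times R$ and
$$Q=[-2,2]^{n-1}\times[-3,3].$$
Let $g$ be a smooth function on $[-2,2]^{n-1}$ with
$$|g|\le1,\qquad \partial_1^2g<0<\partial_2^2g .$$
Fix $\chi\in C_c^\infty((-1,1)^{n-1})$ with $\chi\ge0$ and $\int\chi=1$. Constants may depend on $g$ and $\chi$.

Let $G$ be a mapping with symmetric matrices on a neighborhood of $Q$. Put
$$u(x)=W(x,e_n),\qquad D=\int_Qu,\qquad N(t)=\int\chi(y)\,u(y,g(y)+t)\,dy\quad(|t|\le1).$$
So $N(t)$ is the mean vertical width of $G$ at height $t$ above the saddle. We show that the width on each side dominates an average of the widths on the other side. The averaging kernel is
$$k_t(r)=\frac{\sqrt t}{\pi\sqrt r\,(t+r)},\qquad r,t>0,$$
the overshoot density in the Dynkin–Lamperti theorem with index $1/2$ [2]. We need only the identity
$$\int_0^b\frac{k_t(r)}{\sqrt{b-r}}\,dr=\frac1{\sqrt{b+t}},\qquad b>0, \tag{3}$$
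which follows on substituting $r=b\sin^2\theta$.

**Lemma 2.2.** *For $0<t\le1$ and either choice of sign,*
$$N(\pm t)\ge\int_0^1k_t(r)N(\mp r)\,dr-C\sqrt t\,D. \tag{4}$$

**Proof.** We may assume that $W$ is smooth. It suffices to treat the upper sign, since exchanging $y_1$ with $y_2$ and $z$ with $-z$ then gives the other.

Freeze $y_2,\dots,y_{n-1}$, write $y$ for $y_1$, and work in the rectangle $V=(-2,2)\times(-3,3)$. All estimates will be uniform in the frozen variables. Only the values of $g$ on $[-1,1]$ enter $N$. Extend $g$ from that interval to $R$ so that $c\le-g''\le C$ and its derivatives of orders three to five are bounded.

For a line $z=a+ky$ put $\varphi(y)=a+ky-g(y)$, and define
$$X=\int_{\{-1<\varphi<0\}}\chi(y)\,k_t(-\varphi(y))\,dy,\qquad 
Y=\sum_{\varphi(y)=t}\frac{\chi(y)}{|\varphi'(y)|},$$
$$Z=|\{y:(y,a+ky)\in V\}| .$$
By (2) and a change of variables, the integrals of $X,Y,Z$ against $m(a,k)\,da\,dk$ are, respectively,
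$$\int_0^1k_t(r)\int\chi(y)u(y,g(y)-r)\,dy\,dr,\qquad \int\chi(y)u(y,g(y)+t)\,dy,\qquad\int_Vu .$$
After integration over the frozen variables, (4) will therefore follow from
$$X\le Y+C\sqrt t\,Z\quad\text{for every line.} \tag{5}$$

We may assume that $X>0$. Then the strongly convex function $\varphi$ has a negative minimum $-b$, attained at some point $y_0$. Put
$$s(y)=\operatorname{sign}(y-y_0)\sqrt{\varphi(y)+b}.$$
We claim that $c\le s'\le C$ and $|s''|+|s'''|\le C$, uniformly in the line. Taylor's formula gives
$$s(y)=(y-y_0)\Big(\int_0^1(1-\theta)\varphi''(y_0+\theta(y-y_0))\,d\theta\Big)^{1/2}.$$
Both $|s|$ and $|\varphi'|$ are comparable to $|y-y_0|$, so $s'=\varphi'/(2s)$ satisfies the first bound. For $|y-y_0|\le1$, the second bound follows from the displayed formula. For $|y-y_0|\ge1$, it follows from
$$2ss''=\varphi''-2(s')^2,\qquad 2ss'''=\varphi'''-6s's''.$$

Consequently $\chi(y)\,dy=\tilde\chi(s)\,ds$, where $\tilde\chi\ge0$ and $|\tilde\chi''|\le C$. The function
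$$\omega(\sigma)=\tilde\chi(\sqrt\sigma)+\tilde\chi(-\sqrt\sigma),\qquad\sigma\ge0,$$
is nonnegative and $C$-Lipschitz, since $\omega'(\sigma)=(\tilde\chi'(\sqrt\sigma)-\tilde\chi'(-\sqrt\sigma))/(2\sqrt\sigma)$. As $\varphi=s^2-b$, we have
$$X=\int_0^{\min(b,1)}\frac{\omega(b-r)}{2\sqrt{b-r}}\,k_t(r)\,dr,\qquad Y=\frac{\omega(b+t)}{2\sqrt{b+t}} .$$
Insert the bound $\omega(b-r)\le\omega(b+t)+C(t+r)$ and use (3). This gives
$$X\le Y+C\sqrt t\int_0^{\min(b,1)}\frac{dr}{\sqrt{r(b-r)}}\le Y+\frac{C\sqrt t}{\sqrt{1+b}} .$$

Since $X>0$, some $y\in[-1,1]$ satisfies $-1<\varphi(y)<0$. At this point $|a+ky|\le2$ and $|s|\le\sqrt b$. Hence $|k|\le|\varphi'(y)|+C\le C\sqrt{1+b}$, and
$$Z\ge\frac1{\max(1,|k|)}\ge \frac c{\sqrt{1+b}}.$$
This proves (5). □

In the variable $\log(1/t)$, inequality (4) says that the width is almost superharmonic for a symmetric random walk. The logarithm in the next theorem comes from the gambler's ruin estimate for this walk.

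**Theorem 2.1.** *In the setting above, suppose that $u\ge1$ on the graph of $g$ and that $u$ is $\Lambda$-Lipschitz on $Q$, where $\Lambda\ge2$. Then*
$$N(t)+N(-t)\ge\frac{\log(1/t)}{2\log(2\Lambda)}-C\,(D+\Lambda^{-1/4}),\qquad \Lambda^{-1}\le t<1, \tag{6}$$
*and $D\ge c/\log\Lambda$.*

**Proof.** Put $T=\log(2\Lambda)$. Define $M(\tau)=N(e^{-\tau})+N(-e^{-\tau})$ for $\tau>0$, and $M(\tau)=0$ for $\tau\le0$. The hypotheses give $M\ge1$ on $[T,\infty)$. Adding the two inequalities (4) and substituting $r=e^{-\sigma}$, we obtain
$$M(\tau)-(\kappa*M)(\tau)\ge-CDe^{-\tau/2}\quad(\tau>0),\qquad \kappa(\sigma)=\frac1{2\pi\cosh(\sigma/2)} . \tag{7}$$
The function $\kappa$ is an even probability density.

We compare $M$ with two auxiliary functions. The first is $\beta(\tau)=\min\{\tau/(2T),1\}$. Convolution with $\kappa$ preserves linear functions. So for $0<\tau<T$,
$$\beta(\tau)-(\kappa*\beta)(\tau)=\frac1{2T}\int\kappa(\sigma)(\tau+\sigma-2T)_+\,d\sigma\le Ce^{-T/2}\le Ce^{-T/4}e^{-\tau/4}. \tag{8}$$

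For the second, note that $\int\kappa(\sigma)\cosh(\sigma/4)\,d\sigma>1$. Fix $S$ such that $\int_{-S}^S\kappa(\sigma)e^{\sigma/4}d\sigma=1+c_0$ with $c_0>0$. Then $\gamma(\tau)=\min\{e^{-\tau/4},e^{S/4}\}$ satisfies
$$(\kappa*\gamma)(\tau)-\gamma(\tau)\ge c_0e^{-\tau/4},\qquad\tau>0. \tag{9}$$

Let
$$w=M-\beta+C_1(D+e^{-T/4})(e^{S/4}-\gamma).$$
If $C_1$ is large, (7)–(9) give $w\ge\kappa*w$ on $(0,T)$. Outside this interval, $w\ge0$. Suppose that $\inf_{(0,T)}w=-\mu<0$. Then throughout $(0,T)$,
$$w\ge\kappa*w\ge-\mu\int_{-T}^T\kappa .$$
This is impossible, because $\int_{-T}^T\kappa<1$. Thus $w\ge0$, which proves (6).

Integrating (6) over $1/2<t<1$ gives
$$D\ge c\int_{-1}^1N(t)\,dt\ge \frac c{\log\Lambda}-C(D+\Lambda^{-1/4}).$$
The last assertion follows for large $\Lambda$. It follows for the remaining $\Lambda$ because the hypotheses persist when $\Lambda$ is increased. □

**Proof of the lower bound in Theorem 1.1(a).** The function $\frac13\max\{x_n+x_1^2,x_2^2\}$ is convex and 1-Lipschitz on $B$. The supremum of its supporting affine functions extends it to $R^n$ with the same properties. Call this extension $f_*$.

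On the hypersurface $x_n=x_2^2-x_1^2$ in $B$, the set $\partial f_*(x)$ has width $1/3$ in the direction $e_n$. Let $G$ be a $\Lambda$-Lipschitz extension of $\partial f_*$ with symmetric matrices. Choose $\lambda=\lambda(n)\le1/4$ with $\lambda Q\subset B$. Apply Theorem 2.1 to the mapping $3G(\lambda x)$ and the function $g(y)=\lambda(y_2^2-y_1^2)$. Since the width is at most the diameter, we get $e(G,f_*)\ge c/\log\Lambda$. □

**Remark 2.1.** After a rigid motion and a dilation, the same proof applies to $\max\{f_1,f_2\}$ for smooth convex $f_1,f_2$, with $c$ depending on these functions. One needs a point of $B$ at which $f_1=f_2$, the gradients differ, and the hypersurface $\{f_1=f_2\}$ has principal curvatures of both signs.

**Remark 2.2.** The lower bound persists if the supremum defining $E_n$ is restricted to $C^\infty$ functions. Indeed, take admissible extensions for a sequence of mollifications of $f_*$, with bounded errors. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limit is $\Lambda$-Lipschitz and satisfies (1). It contains $\nabla f_*$ wherever this gradient exists, and hence contains $\partial f_*$. The lower bound applies to it.

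## 3. Generalized Matrices of Optimal Size

Fix a smooth probability density $\rho$ supported in $B$, and put $\rho_\delta(x)=\delta^{-n}\rho(x/\delta)$. Fix also $\zeta\in C_c^\infty(4B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $3B$. For a convex 1-Lipschitz function $h$, write
$$d_x(y)=h(x+y)+h(x-y)-2h(x),\qquad U_h(x,t)=\max_{|y|\le t}d_x(y).$$
We will use the following standard estimate.

**Lemma 3.1.** *For $0<t\le4$, we have $\int_BU_h(x,t)\,dx\le Ct^2$.*

**Proof.** The function $d_x$ is convex and nonnegative. By Jensen's inequality, $U_h(x,t)$ is at most $2^n$ times the mean of $d_x$ over $2tB$. For $|y|\le8$,
$$\int_Bd_x(y)\,dx\le\int\zeta(x)d_x(y)\,dx=\int(h(x)-h(0))\big(\zeta(x+y)+\zeta(x-y)-2\zeta(x)\big)\,dx\le C|y|^2 .$$
The two bounds give the lemma. □

Let $f$ be convex and 1-Lipschitz. We may assume that $f(0)=0$. For $0<\delta<1/3$ put
$$K=\log(1/\delta),\qquad h=f*\rho_\delta,\qquad\psi=\zeta h,$$
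and define
$$P(x,q)=\int_0^\infty\frac{\psi(x+tq)+\psi(x-tq)-2\psi(x)}{t^2}\,dt .$$
Up to a constant factor, this is the half-Laplacian of $\psi$ along a line. It multiplies a plane wave of frequency $\xi$ by $-\pi|\langle\xi,q\rangle|$, so it is a form of the Busemann–Pogorelov integral.

**Theorem 3.1.** *Let $n\ge2$. There is $C_0=C_0(n)$ such that*
$$p(x,q)=\langle\nabla h(x),q\rangle+K^{-1}\big(P(x,q)+C_0|q|\big)$$
*is the support function of an extension $G$ of $\partial f$ on $B$. It is smooth for $q\ne0$, and its matrices are*
$$p''_{xq}(x,q)=\nabla^2h(x)+\frac1K\int_0^\infty\frac{\nabla^2\psi(x+tq)-\nabla^2\psi(x-tq)}{t}\,dt . \tag{10}$$
*They are symmetric and satisfy $\|p''_{xq}\|\le C/\delta$. Moreover, $G$ is $(C/\delta)$-Lipschitz and $e(G,f)\le C/K$.*

**Proof.** The function $h$ is convex and 1-Lipschitz, and $|h-f|\le\delta$. The product rule gives
$$|\psi|\le C,\qquad -CI\le\nabla^2\psi\le C\delta^{-1}I,\qquad\|\nabla^3\psi\|\le C\delta^{-2}.$$

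*Convexity.* Rescaling $t$ shows that $P$ is positively homogeneous of degree one in $q$. Differentiation under the integral gives smoothness for $q\ne0$, formula (10), and
$$P''_{qq}(x,q)=\int_{-\infty}^\infty\nabla^2\psi(x+tq)\,dt .$$
Let $|q|=1$. Since $\psi$ is supported in $4B$, this matrix is at least $-CI$. By homogeneity it annihilates $q$. The Hessian of $|q|$ is $I-qq^T$. So for large $C_0$, the function $P+C_0|q|$ is convex in $q$ on every line missing the origin. By continuity it is convex on $R^n$. Hence $p$ is a support function.

*Size of the matrices.* For $x\in B$ and $|q|=1$, the integrand in (10) has norm at most $C\min\{\delta^{-2},(\delta t)^{-1}\}$ and vanishes for $t>5$. Its integral is therefore $O(K/\delta)$, and $\|p''_{xq}\|\le C/\delta$. Since $p=\langle p'_q,q\rangle$, the same constant bounds $|\nabla_xp|$ for unit $q$. This gives the Lipschitz bound for $G$.

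*Inclusion.* For $x\in B$ and $|q|=1$, we have
$$\Big|P(x,q)-\int_0^1\frac{d_x(tq)}{t^2}\,dt\Big|\le C. \tag{11}$$
If $v\in\partial f(x)$, then
$$h(x+tq)-h(x)\ge t\langle v,q\rangle-2\delta,\qquad h(x-tq)-h(x)\ge-t\langle\nabla h(x),q\rangle .$$
Use these inequalities for $\delta\le t\le1$, and use $d_x\ge0$ for $t<\delta$. We obtain
$$P(x,q)\ge K\langle v-\nabla h(x),q\rangle-C.$$
After enlarging $C_0$, this gives $p(x,q)\ge\langle v,q\rangle$. So $v\in G(x)$.

*Error.* By (11),
$$\operatorname{diam}G(x)\le\frac2K\Big(C+\int_0^1\frac{U_h(x,t)}{t^2}\,dt\Big).$$
Integrate over $B$ and apply Lemma 3.1. □

Taking $\delta=C/\Lambda$ completes the proof of Theorem 1.1(a).

**Proof of Theorem 1.1(c).** Let $\partial_\alpha f(x)=\operatorname{co}\bigcup_{|y-x|\le\alpha}\partial f(y)$ be Goldstein's subdifferential [3], with $0<\alpha\le1$. Convolve its support function in $x$ with $\rho_\alpha$. The result defines a $(C/\alpha)$-Lipschitz mapping $G_\alpha$ with
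$$\partial f(x)\subset G_\alpha(x)\subset\partial_{2\alpha}f(x),\qquad\|p''_{xq}\|\le C/\alpha. \tag{12}$$
Take $v\in\partial f(x)$. On $|y|\le4\alpha$, the convex function $f(x+y)-f(x)-\langle v,y\rangle$ lies between $0$ and $U_f(x,4\alpha)$. Its subgradients on $|y|\le2\alpha$ therefore have norm at most $U_f(x,4\alpha)/(2\alpha)$. Hence
$$\operatorname{diam}\partial_{2\alpha}f(x)\le U_f(x,4\alpha)/\alpha,$$
and Lemma 3.1 gives $e(G_\alpha,f)\le C\alpha$. Now take $\alpha=C/\Lambda$.

For the lower bound, let $f(x)=|x_1|$. Every $\Lambda$-Lipschitz extension has diameter at least $1$ on a slab of thickness $c/\Lambda$ in $B/2$. □

## 4. Symmetric Matrices in the Plane

**Proof of the lower bound in Theorem 1.1(b).** Take $f(x)=(|x|-1/2)_+$, and let $G$ be admissible. On the arcs of the circle $|x|=1/2$ where $|x_2|\ge|x_1|$, the width $u=W(\cdot,e_2)$ is at least $1/\sqrt2$. Hence $u\ge1/2$ on a subset of area at least $c/\Lambda$ of the ring
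$$S=\{x:\ \big||x|-1/2\big|\le1/(10\Lambda)\}.$$
A line that meets $S$ does so in length at most $C\Lambda^{-1/2}$, and it meets $\frac34B$ in length at least $1$. Smoothing and Lemma 2.1 give
$$c/\Lambda\le\int_Su\le C\Lambda^{-1/2}\int_Bu\le C\Lambda^{-1/2}e(G,f).\qquad\square$$

For the upper bound, we cover the kinks of $f$ by strips. The first step is the usual description of kinks by partial Legendre transforms.

**Lemma 4.1.** *Let $f$ be convex and 1-Lipschitz on $R^2$. Let $0<\varepsilon<1/10$, $\delta=\varepsilon^9$ and $h=f*\rho_\delta$. There are at most $C\varepsilon^{-4}$ lines $\ell_j$, with unit normals $\nu_j$, such that for all $x\in B$ and $v\in\partial f(x)$,*
$$v-\nabla h(x)\in C\varepsilon\overline B+\sum_{j:\ \operatorname{dist}(x,\ell_j)\le C\varepsilon^5}[-2\nu_j,2\nu_j].$$

**Proof.** Put $\eta=\varepsilon^3$. For $s\in\varepsilon\mathbb Z\cap[-1,1]$, define
$$\varphi_s(y)=\min_{|z|\le1}\big(f(y,z)-sz\big),\qquad\gamma_s=(\varphi_s-\varphi_{s+\varepsilon})/\varepsilon ,$$
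where $\varphi_{s+\varepsilon}$ is given by the same formula. The functions $\varphi_s,\varphi_{s+\varepsilon}$ are convex and 1-Lipschitz.

For each $s$, divide $[-1,1]$ into at most $C/\eta$ intervals of length at most $\eta$, in whose interiors both derivatives vary by at most $\eta$. Take the lines containing the chords of $\gamma_s$ over these intervals. Take also the horizontal and vertical lines through the endpoints of the chords. Repeat the construction with the two coordinates exchanged. There are at most $C/(\varepsilon\eta)=C\varepsilon^{-4}$ lines in all.

Let $x=(y,z)\in B$, $v\in\partial f(x)$ and $d=v-\nabla h(x)$, so that $|d|\le2$. By symmetry, assume $|d_2|\ge|d_1|$. If $|d_2|\le2\varepsilon$, there is nothing to prove. Otherwise the segment $[\nabla h(x),v]$ contains points $(b,s)$ and $(b',s+\varepsilon)$ with $s\in\varepsilon\mathbb Z\cap[-1,1]$. In particular,
$$d=d_2\big((b'-b)/\varepsilon,\ 1\big).$$

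Every vector $w$ of this segment satisfies $f(x')\ge f(x)+\langle w,x'-x\rangle-2\delta$ for all $x'$. Taking $w=(b,s)$, we find
$$\varphi_s(y')\ge\varphi_s(y)+b(y'-y)-2\delta,\qquad 0\le f(x)-sz-\varphi_s(y)\le2\delta. \tag{13}$$
The same holds for $(b',s+\varepsilon)$. Subtracting the second pair of inequalities for these two points gives $|z-\gamma_s(y)|\le2\delta/\varepsilon$.

Suppose that $y$ is within $\eta^2$ of a division point. Since $\gamma_s$ is $(2/\varepsilon)$-Lipschitz, $x$ is within $C\varepsilon^5$ of an endpoint of a chord. The horizontal and vertical lines through that endpoint contribute the square $[-2,2]^2$, which contains $d$.

Otherwise, apply (13) with $y'=y\pm\eta^2$. Since $\delta=\eta^3$, the number $b$ differs by at most $3\eta$ from the chord slope of $\varphi_s$ on the interval containing $y$. The same is true of $b'$ and $\varphi_{s+\varepsilon}$. If $k$ is the chord slope of $\gamma_s$ on this interval, it follows that
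$$|d-d_2(-k,1)|\le12\eta/\varepsilon=12\varepsilon^2 .$$
Thus $d$ is within $12\varepsilon^2$ of $[-2\nu,2\nu]$, where $\nu$ is the unit normal of the chord. Finally, $\gamma_s$ differs from this chord by at most $2\eta^2/\varepsilon$. So $x$ is within $C\varepsilon^5$ of the line containing it. □

**Proof of the upper bound in Theorem 1.1(b).** Write $\ell_j=\{x:\langle\nu_j,x\rangle=a_j\}$. Let $\xi\ge0$ be a smooth compactly supported function equal to $1$ on $[-C,C]$, with $C$ from Lemma 4.1. Then
$$p(x,q)=\langle\nabla h(x),q\rangle+C\varepsilon|q|+2\sum_j\xi\Big(\frac{\langle\nu_j,x\rangle-a_j}{\varepsilon^5}\Big)|\langle\nu_j,q\rangle|$$
is the support function of an extension of $\partial f$. The mixed matrix of the $j$th summand is a multiple of $\nu_j\nu_j^T$, so (1) holds. The Lipschitz constant is $O(\delta^{-1}+\varepsilon^{-4}\varepsilon^{-5})=O(\varepsilon^{-9})$. The error is $O(\varepsilon+\varepsilon^{-4}\varepsilon^5)=O(\varepsilon)$. Take $\varepsilon=C\Lambda^{-1/9}$. □

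## 5. Obstructions for Every Lipschitz Constant

Theorem 1.1 concerns mean errors and convex functions. Neither restriction can be removed from its upper bounds.

First, one might ask for an extension that lies everywhere close to Goldstein's subdifferential, as in (12). We show that the antisymmetric part of its matrices can then be forced to have order $1/\alpha$. By (12), this is the order of the whole matrix. The proof uses Fourier expansion in the direction variable, a device familiar from [4].

**Theorem 5.1.** *Let $n\ge2$, $0<\alpha<1/2$, $\varepsilon\ge0$, and*
$$f(x)=\max_{j=0,1,2}\Big(x_1\cos\frac{2\pi j}3+x_2\sin\frac{2\pi j}3\Big).$$
*Suppose that $\partial f(x)\subset G(x)\subset\partial_\alpha f(x)+\varepsilon\overline B$ on $B$. If the distribution $p''_{xq}-(p''_{xq})^T$ is a function of operator norm at most $\Gamma$, then*
$$\Gamma\ge\frac{1/10-2\varepsilon}{\alpha}.$$
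*In particular, the matrices cannot be symmetric when $\varepsilon<1/20$.*

**Proof.** Restrict $x$ and $q$ to the first coordinate plane, identified with $\mathbb C$. Let $p_k(x)$ be the Fourier coefficients of $\theta\mapsto p(x,e^{i\theta})$. Suppose first that $p$ is smooth. The support point is $v=(p+ip'_\theta)e^{i\theta}$, so
$$v=\sum_k(1-k)p_ke^{i(k+1)\theta},\qquad\bar v=\sum_k(1+k)p_ke^{i(k-1)\theta}.$$
Let $\partial,\bar\partial$ be the Wirtinger derivatives in $x$. The function $\omega=p''_{x_1q_2}-p''_{x_2q_1}$ satisfies $i\omega=\partial v-\bar\partial\bar v$. Comparing the coefficients of $e^{2i\theta}$ gives $|\bar\partial p_3|\le\Gamma/4$. By the Cauchy–Pompeiu formula,
$$|p_3(0)|\le\max_{|x|=2\alpha}|p_3(x)|+\alpha\Gamma. \tag{14}$$
The smoothing of Section 2, carried out in $R^n$, multiplies $\Gamma$ by at most $1+o(1)$. So (14) holds in general.

The set $G(0)$ is within Hausdorff distance $\varepsilon$ of the triangle $\partial f(0)$. The third coefficient of this triangle is
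$$\frac3{2\pi}\int_{-\pi/3}^{\pi/3}\cos\theta\cos3\theta\,d\theta=\frac{3\sqrt3}{16\pi}>\frac1{10}.$$
Hence $|p_3(0)|\ge1/10-\varepsilon$.

A point of the plane with $|x|=2\alpha$ is at distance at least $\sqrt3\,\alpha$ from one of the three sectors on which $f$ is linear. So $\partial_\alpha f(x)$ lies in a segment, and $G(x)$ is within distance $\varepsilon$ of its own projection onto that segment. The support function of a segment is a linear function plus an even one, so its third coefficient vanishes. Thus $|p_3(x)|\le\varepsilon$. Substitution in (14) finishes the proof. □

Second, for general Lipschitz functions, the class considered in [7], even the mean error need not tend to zero.

**Theorem 5.2.** *For every $n\ge2$ there is a Lipschitz function $f$ such that every extension $G$ of $\partial f$ with symmetric matrices satisfies $e(G,f)\ge4^{-n}|B|$.*

**Proof.** Take a measurable set $A\subset R$ such that both $A$ and its complement meet every interval in positive measure. Put
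$$f(x)=\xi(x)\int_0^{x_1}(2\cdot\mathbf 1_A(s)-1)\,ds,$$
where $\xi\in C_c^\infty(B/2)$ equals $1$ on $B/4$. Then $\partial f=[-e_1,e_1]$ on $B/4$, so $u=W(\cdot,e_1)\ge2$ there. On the shell $S'=\{1/2<|x|<3/4\}$ we have $\partial f=\{0\}$.

A line that meets $B/4$ does so in length at most $1/2$, and it meets $S'$ in length at least $1/2$. After smoothing, apply Lemma 2.1 in the planes parallel to the first coordinate plane, with $e_1$ as the vertical direction. We get
$$2e(G,f)\ge\int_{S'}u\ge\int_{B/4}u\ge2\cdot4^{-n}|B|.\qquad\square$$

We finish by returning to $D_\alpha f$ itself.

**Example 5.1.** Use straight segments as the curves, as in [7, Example 3.1]. Let $f(x)=|x|^2/2+x_1^3/6$ near the origin, and put $H(x)=\nabla^2f(x)$. For $x$ near the origin and small $\alpha$, the support function of $D_\alpha f(x)$ is
$$p(x,q)=\langle\nabla f(x),q\rangle+\frac\alpha2\max_{|g|=1}\Big(\langle H(x)q,g\rangle+\frac\alpha3g_1^2q_1\Big).$$
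At $\alpha=0$ the maximum is unique and nondegenerate, and it equals $|H(x)q|$. By the implicit function theorem, it is smooth in $(x,q,\alpha)$ for small $x$ and $\alpha$ and $q\neq0$. At $x=0$ and $|q|=1$, we obtain
$$p''_{x_1q_2}-p''_{x_2q_1}=-\frac\alpha2\,q_1^2q_2+O(\alpha^2).$$
So these matrices are not averages of Hessians, although $f$ is smooth and strongly convex near the origin.

For convex $f$, formula (10) of Section 3 supplies continuous symmetric matrices built from Hessians along lines. We do not claim that they are positive definite. For $n\ge3$, Theorem 1.1 shows that no other construction with symmetric matrices improves their worst-case error by more than a factor depending on $n$.

## References

[1] J. C. Álvarez Paiva and J. Barbosa Gomes, Periodic solutions of Hilbert's fourth problem, arXiv:1809.02783.

[2] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971, Chapter XIV.

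[3] A. A. Goldstein, Optimization of Lipschitz continuous functions, Math. Programming 13 (1977), 14-22.

[4] V. Guillemin and D. Kazhdan, Some inverse spectral results for negatively curved 2-manifolds, Topology 19 (1980), 301-312.

[5] G. Hamel, Über die Geometrieen, in denen die Geraden die Kürzesten sind, Math. Ann. 57 (1903), 231-264.

[6] A. V. Pogorelov, Hilbert's Fourth Problem, Winston & Sons, Washington, 1979.

[7] I. M. Proudnikov, Generalized matrices for Lipschitz functions, Journal of Mathematical Sciences: Advances and Applications 4(2) (2010), 227-244.

[8] I. M. Proudnikov, The subdifferentials of the first and second orders for Lipschitz functions, arXiv:1307.6015.

[9] Z. I. Szabó, Hilbert's fourth problem, I, Adv. Math. 59 (1986), 185-301.
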